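# Sharp Sample Complexity of Batch Reinforcement Learning in Mixed Systems through Targeted Augmented Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies batch reinforcement learning in mixed systems, where a stochastic state $s\in\mathcal S$ follows an unknown kernel and a pseudo-stochastic state $x\in\mathcal X$ is updated by a known rule. Wei, Liu, Wang and Ying (2023) showed that, with virtual samples, the data need only cover the stochastic states. Their optimality gap is quadratic in the horizon $H=1/(1-\gamma)$, and it requires policies to stay mostly within a typical set of pseudo-stochastic states. We remove this requirement and, under their remaining assumptions, obtain the gap

$$O\left(V_{\max}\sqrt{\frac{C\log|\mathcal F|}{n}\Big(H+H^2\min\Big\{1,\frac{C|\mathcal S|\ell}{n}\Big\}\Big)}\right),\qquad \ell=\min\{|\mathcal S|,\,1+\log|\mathcal X|\}.$$

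Here $n$ is the number of real samples, $C$ is the coverage coefficient of the stochastic states, and $\mathcal F$ is the function class. For $\log|\mathcal F|$ up to order $|\mathcal S|$, we prove a lower bound of the same form with $\ell$ replaced by $1$. For ordinary MDPs, where $\ell=1$, the two bounds give the minimax rate up to universal constants. They also locate the transition between sample complexity linear in $H$ and quadratic in $H$, which was left undetermined by Xi and Xie (2026).

## 1 Introduction

Reinforcement learning (RL) from logged data usually requires the data to cover every state that a policy may reach. This is unrealistic in a queueing network, where most queue-length vectors never occur in the log. However, arrivals and services determine how the queues evolve, so one logged transition can be replayed from any queue-length vector.

Wei et al. (2023) formalized this structure as a *mixed system*. Their augmented sample generator (ASG) replays each real sample at $m$ pseudo-stochastic states drawn from a distribution $\beta$. They proved that $K$ rounds of Fitted Q Iteration (FQI) with ASG give the gap

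$$\tilde O\left(H^2V_{\max}\left[\sqrt{\frac{C\log|\mathcal F|}{\sigma_1}\Big(\frac1n+\frac1m\Big)}+\sqrt{c_0\sigma_2}\right]+\gamma^KHV_{\max}\right).\tag{1}$$

Here $\beta\ge\sigma_1$ on a typical set $\mathcal B\subseteq\mathcal X$, and $c_0\sigma_2$ bounds the probability of being outside $\mathcal B$ under the relevant policies. Since $1/\sigma_1\ge|\mathcal B|$, this bound is polynomial in the number of typical states, which can be exponential in the number of queues.

Our improvement rests on two observations:

- A virtual sample need not be placed at random. To compare two candidate $Q$-functions, we can replay a transition where they disagree most. A test at this one point controls their disagreement over all of $\mathcal X$.
- Real samples with the same stochastic state and action can all be replayed at one pseudo-stochastic state. They then reveal the noise level there, even if the dataset contains no repeated joint state. Weighting by this noise level saves up to a factor $\sqrt H$ in the gap.

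The resulting guarantee (Theorem 1) does not involve $m,K,\sigma_1,\sigma_2$ or $c_0$. It replaces the factor $H^2$ in (1) by $H$ for every sample size, and by $\sqrt H$ once $n\ge HC|\mathcal S|\ell$. Theorem 2 shows that both rates are optimal, and that the interpolation between them is optimal up to $\sqrt\ell$.

### 1.1 Related Work

**Data augmentation:** The model and the replay operation are due to Wei et al. (2023). When $|\mathcal X|=1$ their algorithm is ordinary FQI, whose last iterate needs order $H^4/\varepsilon^2$ samples in the worst case to reach gap $\varepsilon V_{\max}$ (Xi and Xie, 2026). A better horizon dependence therefore requires changing the algorithm.

**Batch RL with a complete class:** The best general upper bound we know is that of Xie and Jiang (2020) for minimax Bellman residual minimization (Antos et al., 2008; Chen and Jiang, 2019). It has the factor $H$ for all $n$ and requires coverage of the joint state. The factor $\sqrt H$ is known for tabular models (Li et al., 2024), and variance weighting is known to help in linear models (Yin et al., 2022). Under completeness, all-policy coverage cannot in general be relaxed to single-policy coverage (Liu et al., 2026).

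| Result | Coverage needed | Gap$/V_{\max}$, up to constants and logarithms |
|---|---|---|
| Wei et al. (2023), $m,K\to\infty$ | $(s,a)$, plus a typical set | $H^2\big(\sqrt{Cd/(\sigma_1n)}+\sqrt{c_0\sigma_2}\big)$ |
| Xie and Jiang (2020) | $(s,x,a)$ | $H\sqrt{C_{\rm joint}d/n}$ |
| Theorem 1, any $n$ | $(s,a)$ | $H\sqrt{Cd/n}$ |
| Theorem 1, $n\ge HC\lvert\mathcal S\rvert\ell$ | $(s,a)$ | $\sqrt{HCd/n}$ |

*Table 1: Guarantees with $d=\log|\mathcal F|$.*

**Horizon lower bounds:** The closest work is Xi and Xie (2026). For $|\mathcal F|=2$, $C\le6$ and constant confidence, they prove that order $H^2/\varepsilon^2$ offline samples are needed when $|\mathcal S|\gtrsim H^3/\varepsilon^2$. They note that their argument does not establish a transition for smaller $|\mathcal S|$. They also show that order $H/\varepsilon^2$ samples suffice, up to logarithms, with a generative model.

We use three ideas from their paper: variance-normalized residuals, a residual-dependent form of the total variance bound (Azar et al., 2013), and hard instances with hidden slow and fast states. Planted subsets of states appear earlier in Foster et al. (2022).

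**Pairwise tests and betting:** Statistics tailored to a pair of value functions were used by Xie and Jiang (2021). Our score has the product form used in testing by betting (Waudby-Smith and Ramdas, 2024).

**MDPs with exogenous inputs:** Known endogenous dynamics are also exploited by Sinclair et al. (2023) and Maran et al. (2026). In those models the random input is unaffected by actions, whereas in a mixed system it may depend on them.

The new ingredients here are the targeted placement of virtual samples, a variance-adaptive test valid at every sample count, and a lower-bound argument that survives repeated visits to states.

## 2 Mixed Systems and the Batch Model

Let $\mathcal S$ and $\mathcal A$ be finite, and let $\mathcal X$ be finite or countable. Starting from $(s_0,x_0)\sim\eta_0$, the system evolves as

$$s_{t+1}\sim P(\cdot\mid s_t,a_t),\qquad x_{t+1}=g(s_t,x_t,a_t,s_{t+1}).$$

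The learner knows $g$ and the cost $R(s,x,a)\in[0,r_{\max}]$, but not $P$. An ordinary MDP is the case $|\mathcal X|=1$.

A policy is a sequence of randomized decision rules $\pi_t(\cdot\mid s,x)$. Its cost is $v^\pi=\mathbb E^\pi\sum_t\gamma^tR(s_t,x_t,a_t)$, and $v^*=\min_\pi v^\pi$. Let $V_{\max}$ be a known bound on all $Q$-functions, such as $Hr_{\max}$.

For a function $f(s,x,a)$, let $V_f=\min_af(\cdot,\cdot,a)$ and let $\pi_f$ be a greedy policy. The Bellman operator is

$$(\mathcal Tf)(s,x,a)=R(s,x,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}V_f\big(s',g(s,x,a,s')\big),$$

and its fixed point is $Q^*$.

The learner receives a finite class $\mathcal F$ of functions with values in $[0,V_{\max}]$. It also receives $n$ i.i.d. transitions with $(s,x,a)\sim\mu$ and $s'\sim P(\cdot\mid s,a)$. We write $\mu(s,a)$ for the marginal of $\mu$, and $n_{sa}$ for the number of samples at $(s,a)$.

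### 2.1 Example: Scheduling Parallel Queues

Consider the downlink of Wei et al. (2023) with $J$ users. The stochastic state lists arrivals and channel rates, the pseudo-stochastic state lists queue lengths, and the action selects a user.

Suppose the buffers have size $b$ and every queue-length vector is typical. Then $1/\sigma_1\ge(b+1)^J$ in (1). In contrast, $\ell\le1+J\log(b+1)$, and $\ell$ affects only how soon the faster rate begins. With infinite buffers, $\ell=|\mathcal S|$.

## 3 Sharp Algorithms for Mixed Systems

To describe the algorithm, rescale costs so that $V_{\max}=1/2$. The residual of $f$ on a transition $(s,a,s')$ replayed at $x$ is

$$Z_f(s,x,a,s')=f(s,x,a)-R(s,x,a)-\gamma V_f\big(s',g(s,x,a,s')\big)\in[-1,1].$$

Its mean over $s'$ is $(f-\mathcal Tf)(s,x,a)$.

### 3.1 Targeted Sample Generator (TSG)

TSG collects evidence against a candidate $f$, using a second function $h$ as a guess for $\mathcal Tf$. The first half of the samples at $(s,a)$, called the *pilot*, selects a pseudo-stochastic state. The other half is replayed there.

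> **Algorithm 1: TSG**
>
> **Input:** $f,h\in\mathcal F$, a pair $(s,a)$, and its observed next states $s'_1,\dots,s'_j$, where $j=n_{sa}\ge1$.
>
> 1. Set $k=\lfloor j/2\rfloor$, $\kappa=\min\{1,72\ell/j\}$ and $\Delta(x)=(f-h)(s,x,a)$.
> 2. Set $\hat u(x)=\frac1k\sum_{i\le k}Z_f(s,x,a,s'_i)^2$, with $\hat u=0$ if $k=0$. Set $\hat w=\hat u+|\Delta|+\kappa$.
> 3. Using only the pilot, choose $\hat x$ at which $\Delta^2/\hat w$ is at least half its supremum over $\mathcal X$.
> 4. Set $\lambda=\Delta(\hat x)/(8\hat w(\hat x))$, so that $|\lambda|\le1/8$.
>
> **Output:** $G_{sa}(f,h)=\sum_{i=k+1}^j\log\big(1+\lambda Z_f(s,\hat x,a,s'_i)\big)$.

### 3.2 Batch Selection with TSG

We select the candidate against which there is least evidence.

> **Algorithm 2: Batch Selection with TSG**
>
> 1. For all $f,h\in\mathcal F$, compute $G(f,h)=\sum_{(s,a):\,n_{sa}\ge1}G_{sa}(f,h)$.
> 2. Choose $\hat f\in\arg\min_{f\in\mathcal F}\max_{h\in\mathcal F}G(f,h)$.
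>
> **Output:** $\pi_{\hat f}$.

The algorithm does not use $C$, $\mu$, $\eta_0$, a confidence level, or the logged pseudo-stochastic states.

### 3.3 Guarantees and Analysis

We keep the realizability, completeness and stochastic-state coverage assumptions of Wei et al. (2023). They are stated as Assumptions A.1 and A.2 in the supplementary material.

**Theorem 1.** *There is a universal constant $c_1$ such that, under Assumptions A.1 and A.2, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$v^{\pi_{\hat f}}-v^*\le c_1V_{\max}\sqrt{\frac{C\log(3|\mathcal F|/\delta)}{n}\Big(H+H^2\min\Big\{1,\frac{C|\mathcal S|\ell}{n}\Big\}\Big)}.$$

**Theorem 2.** *There is a universal constant $c_2>0$ with the following property. Let $\gamma\in[1/2,1)$, let $n,d\ge1$ be integers, and let $|\mathcal S|\ge3d+2$, $|\mathcal A|\ge2$ and $C\ge3|\mathcal A|$. For any $\mathcal X$, there are $R,g,\eta_0,\mu$, a class with $|\mathcal F|=2^d$, and a family of kernels satisfying Assumptions A.1 and A.2 with $V_{\max}=Hr_{\max}$, such that every learner has, for some kernel in the family,*

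$$\mathbb E[v^{\hat\pi}-v^*]\ge c_2V_{\max}\min\left\{1,\sqrt{\frac{Cd}{n}\Big(H+H^2\min\Big\{1,\frac{C|\mathcal S|}{n}\Big\}\Big)}\right\}.$$

*The learner may know everything except which kernel was chosen.*

The condition on $C$ is mild, since Assumption A.2 itself forces $C\ge|\mathcal A|$.

Integrating Theorem 1 over $\delta$ bounds the expected gap. In the parameter range of Theorem 2, the two bounds then agree up to universal constants in each of these cases:

- $|\mathcal X|=1$, for all $n$;
- any $\mathcal X$, when $n\le C|\mathcal S|$;
- any $\mathcal X$, when $n\ge HC|\mathcal S|\ell$.

Otherwise they differ by a factor $O(\sqrt\ell)$. In particular, for ordinary MDPs and $\varepsilon$ below a universal constant, the minimax number of samples for expected gap $\varepsilon V_{\max}$ is

$$\Theta\left(\frac{CHd}{\varepsilon^2}+\min\left\{\frac{CH\sqrt{d|\mathcal S|}}{\varepsilon},\ \frac{CH^2d}{\varepsilon^2}\right\}\right).$$

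It equals the first term for $|\mathcal S|\lesssim d/\varepsilon^2$, then grows as $\sqrt{|\mathcal S|}$, and saturates at $|\mathcal S|\asymp H^2d/\varepsilon^2$.

**Proof Outline:**

1. The residual of $Q^*$ has mean zero wherever it is replayed. Its score is therefore small, whatever the pilot chooses.
2. The score of $f$ against $\mathcal Tf$ grows with the variance-normalized squared Bellman error, maximized over $x$. The loss caused by a misleading pilot is proportional to this signal, so we pay no additive term for each $(s,a)$.
3. Since the error is controlled uniformly in $x$, coverage of $(s,a)$ transfers it to any policy. A total variance bound then gives Theorem 1.
4. For Theorem 2, we hide slowly exiting states among quickly exiting ones, and make the chain lazy enough that the observed moves form only small clusters. An observed exit then carries little information about the best action.

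### 3.4 Extension to Unbounded Costs

Theorem 1 allows infinite $\mathcal X$, but a cost such as total queue length is unbounded. Now let $R\ge0$ and the members of $\mathcal F$ be finite-valued but possibly unbounded.

**Assumption 1.** There is a known function $\Phi(s,x)>0$ such that, for all $f,h\in\mathcal F$, all $(s,x,a)$, and all $s',s''$ in the support of $P(\cdot\mid s,a)$,

$$|(f-h)(s,x,a)|\le\Phi(s,x),\qquad\big|V_f(s',g(s,x,a,s'))-V_f(s'',g(s,x,a,s''))\big|\le\Phi(s,x).$$

Under the normalized discounted occupancy of each $\pi_h$, the functions $R,f,V_f$ are integrable and $\mathbb E\Phi^2\le\bar\Phi^2$.

**Theorem 3.** *Run Algorithm 2 without rescaling, taking $k=0$ and $\hat w(x)=2\Phi(s,x)^2$ in TSG. Under Assumptions 1, A.1 and A.2, with probability at least $1-\delta$,*

$$v^{\pi_{\hat f}}-v^*\le33H\bar\Phi\sqrt{C\log(3|\mathcal F|/\delta)/n}.$$

For example, suppose queues start bounded and have bounded increments, and that $R$ and the members of $\mathcal F$ grow polynomially. Then a polynomial $\Phi$ satisfies Assumption 1, whether or not the policies are stabilizing.

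## 4 Conclusions

Placing virtual samples where candidates disagree removes the typical-set assumption and gives the optimal dependence on the horizon. Three limitations remain. The factor $\sqrt\ell$ between our bounds is open for $C|\mathcal S|<n<HC|\mathcal S|\ell$. The lower bound covers $\log|\mathcal F|$ only up to order $|\mathcal S|$. Finally, the results are statistical: Algorithm 2 enumerates pairs of functions and approximately maximizes over $\mathcal X$, and we have not evaluated it experimentally.

---

# Supplementary Material

## A Proof of Theorem 1

We fix notation, state the assumptions, prove five lemmas, and combine them.

**Notations:** Take $V_{\max}=1/2$ and $L=\log(3|\mathcal F|/\delta)$. Let $\Delta_f=f-\mathcal Tf$ and $u_f(s,x,a)=\mathbb E_{s'}Z_f(s,x,a,s')^2$. For $\kappa>0$, define

$$\Gamma_f(s,a;\kappa)=\sup_{x\in\mathcal X}\frac{\Delta_f(s,x,a)^2}{u_f(s,x,a)+|\Delta_f(s,x,a)|+\kappa}\in[0,1].$$

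This is nonincreasing in $\kappa$. Set

$$\bar\kappa(s,a)=\min\Big\{1,\frac{288\ell}{n\mu(s,a)}\Big\},\qquad\bar\Gamma_f(s,a)=\Gamma_f(s,a;\bar\kappa(s,a)),$$

with $\bar\kappa=1$ where $\mu(s,a)=0$. The occupancy of $\pi$ is $d^\pi(s,x,a)=(1-\gamma)\sum_t\gamma^t\Pr^\pi(s_t=s,x_t=x,a_t=a)$, and we use the same symbol for its marginals.

### Assumptions

**Assumption A.1 (Realizability and completeness).** $Q^*\in\mathcal F$, and $\mathcal Tf\in\mathcal F$ for all $f\in\mathcal F$.

**Assumption A.2 (Coverage of stochastic states).** $\Pr^\pi(s_t=s,a_t=a)\le C\mu(s,a)$ for all policies $\pi$, all $t\ge0$ and all $(s,a)$.

Policies may be non-stationary, as in Chen and Jiang (2019) and in the proof of Wei et al. (2023). Replacing the decision rule at time $t$ by a fixed action gives $\Pr^\pi(s_t=s)\le C\min_a\mu(s,a)$. Hence

$$d^\pi(s,a)\le C\mu(s,a),\qquad\sum_{(s,a):\,d^\pi(s,a)>0}\frac{d^\pi(s,a)}{\mu(s,a)}\le C|\mathcal S|.\tag{2}$$

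If Assumption A.2 is imposed only on stationary policies, then (2) for such policies, and hence Theorem 1, hold with $C|\mathcal S||\mathcal A|$ in place of $C|\mathcal S|$.

### Auxiliary Lemmas

**Lemma A.1.** *Let $\hat y$ be the average of $k$ i.i.d. variables in $[0,1]$ with mean $y$. For $t\ge0$,*

$$\Pr(\hat y>2y+t)\le e^{-kt},\qquad\Pr(y>2\hat y+t)\le e^{-kt/2}.$$

*Proof.* By convexity, each variable $Y$ satisfies $\mathbb Ee^Y\le1+(e-1)y\le e^{2y}$ and $\mathbb Ee^{-Y}\le1-(1-1/e)y\le e^{-y/2}$. Apply Markov's inequality to $e^{\pm k\hat y}$. ∎

The next two lemmas concern one call of TSG. We condition on all sampled pairs $(s_i,a_i)$, so the next states are independent. We suppress $(s,a)$ and write $u=u_f$. The error of the pilot is measured by

$$\zeta=\sup_x\max\{0,\ u(x)-2\hat u(x)-\kappa,\ \hat u(x)-2u(x)-\kappa\},\qquad U=j\zeta.$$

**Lemma A.2.** *If $\kappa=1$, then $U=0$. In all cases, $\mathbb E[(2+U)(e^{U/24}-1)]\le1/256$.*

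*Proof.* The first claim follows from $u,\hat u\in[0,1]$. Suppose $\kappa<1$, so that $j\kappa=72\ell$ and $k\ge j/3$.

Both $u-2\hat u$ and $\hat u-2u$ are linear in the vector $(Z_f(s,x,a,s')^2)_{s'}\in[0,1]^{\mathcal S}$. A linear function on this cube is maximized at a vertex. We may therefore take a union bound either over $x$ or over the vertices, which involves $\min\{|\mathcal X|,2^{|\mathcal S|}\}\le e^\ell$ vectors. Since $\ell\ge1$, Lemma A.1 gives, for $t\ge0$,

$$\Pr(U>t)\le2e^\ell e^{-(72\ell+t)/6}\le2e^{-11}e^{-t/6}.$$

Integrating this tail gives $\mathbb E[e^{U/12}-1]\le2e^{-11}$. Because $2+U\le24e^{U/24}$, the expectation in the statement is at most $24\,\mathbb E[e^{U/12}-1]\le48e^{-11}<1/256$. ∎

The following lemma is the main step. Its bound has no additive error, so it can be multiplied over any number of pairs $(s,a)$.

**Lemma A.3.** *With $\Gamma=\Gamma_f(s,a;\kappa)$, we have $\mathbb E\,e^{-G_{sa}(f,\mathcal Tf)}\le e^{-j\Gamma/256}$.*

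*Proof.* Here $\Delta=\Delta_f$. Put $w=u+|\Delta|+\kappa$, so that $\Gamma=\sup_x\Delta^2/w$. By the definition of $\zeta$,

$$w\le2\hat w+\zeta,\qquad\hat w\le2w+\zeta.\tag{3}$$

Let $\rho=\min\{1,(2+\zeta/\kappa)\Gamma/\kappa\}$. Both $w$ and $\hat w$ are at least $\max\{|\Delta|,\kappa\}$, and $\Delta^2\le\Gamma w\le\Gamma(2\hat w+\zeta)$. Thus, at every $x$,

$$\Delta^2/w^2\le\rho,\qquad\Delta^2/\hat w^2\le\rho.\tag{4}$$

Let $\hat\Gamma=\Delta(\hat x)^2/\hat w(\hat x)$. The choice of $\hat x$ and (3) give, at every $x$,

$$2\hat\Gamma\ge\frac{\Delta^2}{2w+\zeta}\ge\frac{\Delta^2}{2w}-\frac{\zeta\Delta^2}{4w^2}.$$

Using (4) and taking the supremum, we get $\hat\Gamma\ge\Gamma/4-\zeta\rho/8$.

For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Given the pilot, each held-out residual $Z$ therefore satisfies the following, with all functions evaluated at $\hat x$:

$$\begin{aligned}\log\mathbb E(1+\lambda Z)^{-1}&\le-\lambda\Delta+2\lambda^2u\le-\frac{\hat\Gamma}8+\frac{\Delta^2(2\hat w+\zeta)}{32\hat w^2}\\&\le-\frac{\hat\Gamma}{16}+\frac{\zeta\rho}{32}\le-\frac\Gamma{64}+\frac{\zeta\rho}{24}.\end{aligned}$$

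There are between $j/2$ and $j$ held-out samples, so

$$\mathbb E\,e^{-G_{sa}(f,\mathcal Tf)}\le e^{-j\Gamma/128}\,\mathbb E\,e^{\rho U/24}.$$

If $\kappa=1$, then $U=0$ and we are done. Otherwise $1/\kappa\le j$, so $\rho\le j\Gamma(2+U)$. Since $\rho\in[0,1]$, convexity and Lemma A.2 give

$$\mathbb E\,e^{\rho U/24}\le1+\mathbb E[\rho(e^{U/24}-1)]\le1+j\Gamma/256\le e^{j\Gamma/256}.\qquad∎$$

**Lemma A.4.** *With probability at least $1-\delta$, $\mathbb E_\mu\bar\Gamma_{\hat f}\le2052L/n$.*

*Proof.* Let $\kappa_{sa}$ be the value of $\kappa$ used at $(s,a)$, and let $I_f=\sum_{n_{sa}\ge1}n_{sa}\Gamma_f(s,a;\kappa_{sa})$. Each of the following statements fails with probability at most $|\mathcal F|e^{-L}=\delta/3$.

(i) *$G(Q^*,h)\le L$ for all $h$.* Given the sampled pairs and the pilots, the held-out residuals of $Q^*$ are independent with mean zero. Thus $\mathbb Ee^{G(Q^*,h)}=1$, and Markov's inequality applies.

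(ii) *$G(f,\mathcal Tf)\ge I_f/256-L$ for all $f$.* Given the sampled pairs, the scores at different $(s,a)$ are independent. Multiply the bounds of Lemma A.3 and apply Markov's inequality.

(iii) *$\sum_{s,a}n_{sa}\bar\Gamma_f(s,a)\ge\frac n2\mathbb E_\mu\bar\Gamma_f-L$ for all $f$.* Apply Lemma A.1 to the deterministic function $\bar\Gamma_f$, with $t=2L/n$.

Suppose all three hold. By Assumption A.1 and the choice of $\hat f$,

$$G(\hat f,\mathcal T\hat f)\le\max_hG(\hat f,h)\le\max_hG(Q^*,h)\le L.$$

Hence $I_{\hat f}\le512L$ by (ii).

For sampled pairs with $n_{sa}\ge n\mu(s,a)/4$, we have $\kappa_{sa}\le\bar\kappa(s,a)$, so $\Gamma_{\hat f}(s,a;\kappa_{sa})\ge\bar\Gamma_{\hat f}(s,a)$. The remaining pairs contribute at most $\frac n4\mathbb E_\mu\bar\Gamma_{\hat f}$ to the sum in (iii). Therefore $I_{\hat f}\ge\frac n4\mathbb E_\mu\bar\Gamma_{\hat f}-L$, and the claim follows. ∎

The last lemma gives cost versions of the telescoping bound of Xie and Jiang (2020) and the variance bound of Xi and Xie (2026).

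**Lemma A.5.** *Fix $f\in\mathcal F$. Let $\pi^*=\pi_{Q^*}$ and $b_\pi=\mathbb E_{d^\pi}|\Delta_f|$. Then*

$$v^{\pi_f}-v^*\le H(b_{\pi_f}+b_{\pi^*}),\qquad\mathbb E_{d^\pi}u_f\le1/H+2b_\pi\quad\text{for every }\pi.$$

*Proof.* Draw $(s,x,a)\sim d^\pi$ and let $(s',x')$ be the next state. For every integrable $\phi$, the definition of $d^\pi$ gives

$$\gamma\,\mathbb E\phi(s',x')=\mathbb E\phi(s,x)-(1-\gamma)\mathbb E_{\eta_0}\phi.\tag{5}$$

Taking $\phi=V_f$ and using $\mathbb ER=v^\pi/H$, we obtain

$$H\,\mathbb E_{d^\pi}\Delta_f=H\,\mathbb E_{d^\pi}[f-V_f]+\mathbb E_{\eta_0}V_f-v^\pi.$$

The first term on the right is zero for $\pi_f$ and nonnegative for $\pi^*$. Subtracting the two identities proves the first claim.

For the second claim, let $y=\gamma\mathbb E[V_f(s',x')\mid s,x,a]=f-R-\Delta_f$. Then

$$u_f=\Delta_f^2+\gamma^2\mathbb E[V_f(s',x')^2\mid s,x,a]-y^2.$$

By (5) with $\phi=V_f^2$, we have $\mathbb Eu_f\le\mathbb E\Delta_f^2+\mathbb E[V_f(s,x)^2-y^2]$. Since $0\le V_f+y\le1$ and $V_f\le f$,

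$$V_f^2-y^2\le(V_f-y)_+\le R+|\Delta_f|.$$

Finally, $\Delta_f^2\le|\Delta_f|$ and $\mathbb ER\le1/H$. ∎

### A.1 Proof of Theorem 1

Work on the event of Lemma A.4 and take $f=\hat f$. Set $\alpha=2052CL/n$ and $\omega=\min\{1,C|\mathcal S|\ell/n\}$. For $\pi\in\{\pi_f,\pi^*\}$, (2) gives

$$\mathbb E_{d^\pi}\bar\Gamma_f\le\alpha,\qquad\mathbb E_{d^\pi}\bar\kappa\le288\omega.$$

At every $(s,x,a)$ we have $\Delta_f^2\le\bar\Gamma_f\,(u_f+|\Delta_f|+\bar\kappa)$. The Cauchy–Schwarz inequality and Lemma A.5 then yield

$$b_\pi^2\le\alpha\,(3b_\pi+1/H+288\omega),\qquad\text{so}\qquad b_\pi\le3\alpha+\sqrt{\alpha(1/H+288\omega)}.$$

By the first part of Lemma A.5,

$$v^{\pi_f}-v^*\le6H\alpha+34\sqrt{\alpha(H+H^2\omega)}.$$

The gap is also at most $1$, and $\min\{1,6H\alpha\}\le\sqrt{6H\alpha}$. The gap is therefore at most $37\sqrt{\alpha(H+H^2\omega)}$. Undoing the rescaling multiplies this by $2V_{\max}$. ∎

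### A.2 Proof of Theorem 3

Completeness and Assumption 1 give $|\Delta_f|\le\Phi$ and $|Z_f|\le2\Phi$. Now $\lambda=\Delta/(16\Phi^2)$ at $\hat x$, so $|\lambda Z_f|\le1/8$. Define $\Gamma_f(s,a)=\sup_x\Delta_f^2/\Phi^2\in[0,1]$. For $h=\mathcal Tf$, each sample at $(s,a)$ satisfies

$$\log\mathbb E(1+\lambda Z_f)^{-1}\le-\lambda\Delta+8\lambda^2\Phi^2=-\frac{\Delta^2}{32\Phi^2}\le-\frac{\Gamma_f(s,a)}{64}.$$

Thus (i)–(iii) in Lemma A.4 hold with this $\Gamma_f$ in place of both $\Gamma_f(\cdot\,;\kappa_{sa})$ and $\bar\Gamma_f$, and with $64$ in place of $256$. They give $\sum n_{sa}\Gamma_{\hat f}\le128L$, and then $\mathbb E_\mu\Gamma_{\hat f}\le258L/n$.

By Cauchy–Schwarz and (2), $b_\pi\le\bar\Phi\sqrt{258CL/n}$ for $\pi\in\{\pi_{\hat f},\pi^*\}$. The greedy policy $\pi^*$ is optimal because costs are nonnegative. The first part of Lemma A.5 otherwise uses only integrability, so it applies. Since $2\sqrt{258}<33$, the theorem follows. ∎

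## B Proof of Theorem 2

We use Assouad's reduction together with a conditional second-moment bound. The pseudo-stochastic state is held at one fixed value and no function depends on it, so we omit it. Take $r_{\max}=1/H$ and $V_{\max}=1$.

### B.1 The Instances

Let $N=3\lfloor(|\mathcal S|-2)/(3d)\rfloor$, so that $dN\ge|\mathcal S|/4$. There are $d$ groups of $N$ *decision states*, a *good* absorbing state of cost $0$, and a *bad* absorbing state of cost $1/H$. Any remaining states are unreachable copies of the good state. The distribution $\eta_0$ is uniform on the decision states. Set

$$q=\max\Big\{\frac1H,\min\Big\{1,\frac{CdN}{800n}\Big\}\Big\},\quad p=\frac1{2qH}\le\frac12,\quad M=\frac{2nq}{Cd},\quad\tau=\min\Big\{p,\frac1{100\sqrt M}\Big\}.$$

A kernel is specified by $\theta\in\{\pm1\}^d$ and, in each group $i$, a set $K_i$ of $2N/3$ *slow* states. The other decision states are *fast*. Let $p_s=p$ for slow states and $p_s=1/2$ for fast states, and let $\psi_s=\tau/p_s\le1$.

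Label two actions $\pm1$. At a decision state, every other action costs $1/H$ and leads to the bad state. An action $a=\pm1$ at a state $s$ of group $i$ costs $1/(2H)$ and has three possible outcomes:

- **Idle**, with probability $1-q$: the state is unchanged.
- **Hop**, with probability $q(1-p_s)$: the next state is uniform among the states of the same group and type.
- **Exit**, with probability $qp_s$: the next state is bad with probability $\frac12(1+\psi_s\mathbb 1\{a\ne\theta_i\})$, and good otherwise.

Hops and exits are called *moves*.

**Completeness.** Let $f_\theta$ equal $0$ at good states, and $1$ at the bad state and at the other actions of decision states. For $a=\pm1$ in group $i$, let

$$f_\theta(s,a)=\tfrac12+\tfrac12\gamma q\tau\,\mathbb 1\{a\ne\theta_i\}.$$

Put $\mathcal F=\{f_\theta:\theta\in\{\pm1\}^d\}$. Every $f\in\mathcal F$ has $V_f$ equal to $0$, $1$ and $1/2$ at good, bad and decision states respectively. Since $p_s\psi_s=\tau$ for both types, $\mathcal Tf=f_\theta$ for every $f\in\mathcal F$. Hence $Q^*=f_\theta$, and Assumption A.1 holds.

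**Coverage.** By induction on $t$, every decision state has probability at most $1/(dN)$ at time $t$ under any policy. Set $\mu(s,a)=1/(CdN)$ at decision states. Spread the remaining mass $1-|\mathcal A|/C\ge2/3$ evenly over the $2|\mathcal A|$ pairs at the good and bad states. Each receives at least $1/C$, so Assumption A.2 holds. The expected number of sampled moves in each group is $M$.

### B.2 Reduction to Estimating Signs

We may assume that the output policy uses only $\pm1$, since any other action incurs the maximal cost from then on. Each slow state then has probability exactly $(1-qp)^t/(dN)$ at time $t$.

Let $\bar\gamma=\gamma(1-qp)$, so that $1-\bar\gamma\le3/(2H)$, and let $\bar\pi=(1-\bar\gamma)\sum_t\bar\gamma^t\hat\pi_t$. Telescoping gives

$$v^{\hat\pi}-v^*=\sum_t\gamma^t\,\mathbb E^{\hat\pi}[Q^*(s_t,a_t)-V_{Q^*}(s_t)]\ge\frac{\gamma q\tau}{2(1-\bar\gamma)dN}\sum_i\sum_{s\in K_i}\bar\pi(-\theta_i\mid s).$$

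Let $\hat\theta_i$ be an action with the largest total $\bar\pi$-weight in group $i$. If $\hat\theta_i\ne\theta_i$, the inner sum is at least $N/2-N/3=N/6$. Since $\gamma\ge1/2$,

$$v^{\hat\pi}-v^*\ge\frac{Hq\tau}{36d}\sum_i\mathbb 1\{\hat\theta_i\ne\theta_i\}.\tag{6}$$

### B.3 The Signs Cannot Be Estimated

**Lemma B.1.** *Draw $\theta,K_1,\dots,K_d$ independently and uniformly. Every estimator satisfies $\Pr(\hat\theta_i\ne\theta_i)\ge1/4$ for each $i$.*

*Proof.* Give the learner the idle, hop or exit label of each sample that has one. Let $\mathcal G$ consist of these labels and all the data except the destinations of exits. The law of $(\mathcal G,K_1,\dots,K_d)$ does not depend on $\theta$, and the likelihood factorizes over groups. Given $\mathcal G$, only the exit destinations in group $i$ therefore carry information about $\theta_i$.

Let $P_\pm$ be the conditional laws of these destinations when $\theta_i=\pm1$. Then

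$$\Pr(\hat\theta_i\ne\theta_i)\ge\tfrac12\big(1-\mathbb E\,\mathrm{TV}(P_+,P_-)\big),$$

so it suffices to show $\mathbb E\,\mathrm{TV}(P_+,P_-)\le1/2$.

From now on we consider only group $i$. Let $P_0$ make all destinations independent fair coins. Let $\psi,\psi'$ correspond to two independent draws of $K_i$ from its law given $\mathcal G$. Expanding the squared likelihood ratio gives one factor $1+\psi_s\psi'_s$ for each exit from a state $s$ under the wrong action. Hence

$$1+\chi^2(P_\pm\|P_0)\le\Xi:=\mathbb E\Big[\prod_{\text{exits}}(1+\psi_s\psi'_s)\,\Big|\,\mathcal G\Big].$$

By $\mathrm{KL}\le\log(1+\chi^2)$, Pinsker's inequality and the triangle inequality,

$$\mathrm{TV}(P_+,P_-)\le\sqrt{2\log\Xi}.\tag{7}$$

If $q=1/H$, then $p=1/2$ and $\psi_s=2\tau$ everywhere. Thus $\mathbb E\log\Xi\le4\tau^2M\le4\cdot10^{-4}$, and (7) with Jensen's inequality finishes this case. Assume now that $q>1/H$. Then $M\le N/400$.

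*Step 1: clusters are small.* A hop *touches* its source and destination, and an exit touches only its source. Two moves are adjacent if they touch a common state. A *cluster* is a connected component of moves. If a cluster $c$ has $A_c$ hops and $J_c$ exits, it touches at most $A_c+1$ states, all of one type.

Given the kernel, the samples are independent. A sample is a move in this group with probability $M/n$. It is a move touching a specified state with probability at most $2M/(nN)$, so it is adjacent to a specified move with probability at most $4M/(nN)$.

Every cluster of $k$ moves contains one of the $k^{k-2}$ labelled spanning trees on those moves. Removing leaves one at a time shows that the expected number of such clusters is at most

$$\binom nk k^{k-2}\,\frac Mn\Big(\frac{4M}{nN}\Big)^{k-1}\le M\Big(\frac{4eM}N\Big)^{k-1}.$$

Since $64eM/N\le1/2$,

$$\mathbb E\sum_c16^{A_c+J_c-1}\le2M.\tag{8}$$

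*Step 2: a cluster with an exit is unlikely to be slow.* Let $E$ be the event that there are at most $N/12$ moves. It is determined by $\mathcal G$, and $\Pr(E^c)\le12M/N\le0.03$. On $E$, the number $z$ of touched states is at most $N/6$.

Consider an assignment of types to clusters that makes $y$ touched states slow. Its posterior weight is proportional to $\binom{N-z}{2N/3-y}$ times the likelihood of the moves. When one cluster is changed from fast to slow, the weight changes as follows:

- Each of its states multiplies the binomial coefficient by a factor of the form $\frac{2N/3-y}{N/3-z+y+1}\le4$.
- Each hop multiplies the likelihood by $\frac{(1-p)\cdot3/(2N)}{(1/2)\cdot3/N}\le1$.
- Each exit multiplies the likelihood by $2p\le1$.

Thus, given $\mathcal G$ and the types of all other clusters, a cluster with $J_c\ge1$ is slow with probability at most $8p\,4^{A_c}$. The common value $\psi_c$ of $\psi$ on this cluster therefore has conditional mean at most

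$$2\tau+\frac\tau p\cdot8p\,4^{A_c}\le10\tau\,4^{A_c}.$$

Conditioning successively, for every set $I$ of clusters that contain exits,

$$\mathbb E\Big[\prod_{c\in I}\psi_c\,\Big|\,\mathcal G\Big]\le\prod_{c\in I}10\tau\,4^{A_c}.\tag{9}$$

*Step 3: the second moment.* For $t\in[0,1]$ we have $(1+t)^J\le1+2^Jt$. Apply this to each cluster, expand the product, and use (9) and the conditional independence of $\psi$ and $\psi'$. On $E$,

$$\Xi\le\sum_I\Big(\prod_{c\in I}2^{J_c}\Big)\,\mathbb E\Big[\prod_{c\in I}\psi_c\,\Big|\,\mathcal G\Big]^2\le\prod_{c:\,J_c\ge1}\big(1+100\tau^2\,2^{J_c}16^{A_c}\big).$$

Hence $\log\Xi\le200\tau^2\sum_c16^{A_c+J_c-1}$ on $E$. By (8), $\mathbb E[\mathbb 1_E\log\Xi]\le400\tau^2M\le0.04$. Finally, (7) and Jensen's inequality give

$$\mathbb E\,\mathrm{TV}(P_+,P_-)\le0.03+\sqrt{0.08}<1/2.\qquad∎$$

### B.4 Proof of Theorem 2

By (6) and Lemma B.1, the expected gap averaged over the prior is at least

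$$\frac{Hq\tau}{144}=\frac1{144}\min\left\{\frac12,\ \frac1{100}\sqrt{\frac{Cd\,H^2q}{2n}}\right\}.$$

Some kernel in the family has an expected gap at least this large. Since $dN\ge|\mathcal S|/4$, the definition of $q$ gives

$$H^2q\ge\frac1{6400}\Big(H+H^2\min\Big\{1,\frac{C|\mathcal S|}n\Big\}\Big).$$

Substituting this bound proves the theorem. ∎
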